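# The price of anytime validity: From union bounds, to a series test, to learning without the iterated logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs for a learning guarantee to hold at all sample sizes at once. Firstly, we prove a converse to the union bound: with i.i.d. data, every anytime-valid statement yields fixed-sample statements whose failure probabilities are summable along the powers of two. Secondly, for every learning problem with a bounded loss, we characterize the excess risk guarantees that can be made anytime valid with probability $1-\beta$. Up to universal constants and an additive term of order $\frac1n\log\frac{\log n}{\beta}$, they are the guarantees that can be met at each fixed sample size and that pass a series test involving only pairs of distributions. Finally, we show that any learner can be made anytime valid at an additive cost of order $\sqrt{\log(1/\beta)/n}$, with no $\log n$ or $\log\log n$ term. This requires no uniform convergence, convexity, or complexity assumption. At the rate $1/n$ the iterated logarithm is necessary in every non-degenerate problem, and at the rates between $1/\sqrt n$ and $1/n$ both behaviors occur.

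## 1. Introduction

A learning problem consists of an instance space $\mathcal Z$, a hypothesis space $\mathcal W$, and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. The instances $Z_1,Z_2,\ldots$ are drawn independently from an unknown distribution $P$. After seeing $S_n:=(Z_1,\ldots,Z_n)$, a possibly randomized algorithm $\mathbb A_n$ returns an element of $\mathcal W$. We write
$$
R_P(w):=\mathbb E_P\,\ell(w,Z),\qquad \Phi(P):=\inf_{w\in\mathcal W}R_P(w),\qquad \mathcal E_P(w):=R_P(w)-\Phi(P)
$$
for the *population risk*, its infimum, and the *excess risk*. Algorithms that return a posterior, as in PAC-Bayes theory, are included by letting $\mathcal W$ be a set of posteriors and $\ell$ their average loss.

An algorithm that is retrained as the data arrive should be accurate at every step. This leads to two notions of guarantee.

**Definition 1.** *A sequence $(\varepsilon_n)$ is* attainable *if there are algorithms $\mathbb A_n$ such that, for every $P$ and every $n$,*
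$$\mathbb P\big[\mathcal E_P(\mathbb A_n(S_n))\le\varepsilon_n\big]\ge 3/4 .$$
*It is* $\beta$-anytime attainable *if there are algorithms $\mathbb A_n$, which may share a random seed, such that, for every $P$,*
$$\mathbb P\big[\mathcal E_P(\mathbb A_n(S_n))\le\varepsilon_n\text{ for all }n\big]\ge1-\beta .$$

Rodríguez-Gálvez, Thobaben, and Skoglund (2024, Section 4) observe that any high-probability bound becomes anytime valid if the confidence parameter $6\beta/(\pi^2n^2)$ is used at time $n$. They conclude that, for independent data, supermartingale methods gain only a logarithmic term over this union bound. Their observation raises two questions. Is there any rate that a union bound cannot reach? And what is the smallest cost at which an arbitrary guarantee can be made anytime valid?

For the first question, it matters that the confidence budget may be split over time in a way that depends on the unknown distribution.

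> **Contribution 1.** In Section 2, we show that every anytime-valid statement about i.i.d. data is recovered, up to constants, by a union bound over the powers of two with distribution-dependent failure probabilities (Theorem 2). This holds in any statistical model.

For the second question, retraining only when the sample size doubles reduces $\log n$ to $\log\log n$ (Darling and Robbins, 1967; Kirichenko and Grünwald, 2021). That cost is unavoidable when estimating a regular parameter (Farrell, 1964; Duchi and Haque, 2024). These results do not decide whether a given learning problem has to pay it.

> **Contribution 2.** In Section 3, we give a necessary and sufficient condition for every problem with a bounded loss (Theorem 6). It asks that a series of two-point testing errors be small. The learner that meets the condition does not need to know $\beta$ or the target rate.

The condition is useful because, at the rate $1/\sqrt n$, a single distribution cannot be hard at many sample sizes.

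> **Contribution 3.** In Section 4, we show that if $(\varepsilon_n)$ is attainable, then there is a learner whose outputs $W_n$ satisfy, with probability at least $1-\beta$,
> $$\mathcal E_P(W_n)\le C\bigg(\varepsilon_{m(n)}+\sqrt{\frac{\log(1/\beta)}{n}}\bigg)$$
> *simultaneously* for all $n$ larger than a universal constant, where $m(n)$ is proportional to $n$ (Theorem 10). We then classify the polynomial rates by whether the iterated logarithm is never, sometimes, or always needed (Theorem 12).

The last two contributions concern the excess risk. They do not remove the iterated logarithm from numerical certificates of the population risk, to which the lower bounds for estimation still apply.

Throughout, $C$ is a universal constant that may change between lines, $\beta\in(0,1/4]$, $\mathrm D$ is the relative entropy, and $P_s$ is the empirical distribution of a data set $s$. We assume that $\ell$ and $s\mapsto\Phi(P_s)$ are measurable. No constant has been optimized.

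## 2. Anytime-valid bounds are union bounds

This section has two parts. Section 2.1 recalls how anytime-valid bounds are built, and Section 2.2 shows that the simplest construction can be reversed.

### 2.1 A review of anytime-valid bounds

One construction sums failure probabilities over all times or over geometric epochs (Darling and Robbins, 1967; Howard et al., 2021). Another applies Ville's inequality to a supermartingale, as in the PAC-Bayes bounds of Chugg et al. (2023), Haddouche and Guedj (2023), and Jang et al. (2023). Ramdas et al. (2020) show that *admissible* procedures must be of the second kind. Our question is different, since we allow constant factors.

### 2.2 From anytime-valid back to standard bounds

The failure probabilities of an anytime-valid procedure need not be summable, because one early accident may spoil all later outputs. A majority vote over the orderings of the sample removes this effect.

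Let $V$ be a random seed independent of the data, and let $\mathcal B_n$ be a failure event determined by $(S_n,V)$. For $s\in\mathcal Z^n$, let $F_n(s)$ be the probability that at least one of $\mathcal B_1,\ldots,\mathcal B_n$ occurs when $s$ is presented in a uniformly random order and $V$ is drawn afresh.

**Theorem 2 (Converse to the union bound).** *If $\mathbb P[\cup_n\mathcal B_n]\le\beta\le1/4$, then*
$$\sum_{k=0}^\infty\mathbb P\big[F_{2^k}(S_{2^k})\ge1/2\big]\le187\,\beta .$$

**Proof.** Let $\tau$ be the first $n$ for which $\mathcal B_n$ occurs. For $j\ge0$, define
$$h_j(S_{2^j}):=\mathbb P\big[2^{j-1}<\tau\le2^j\mid S_{2^j}\big],\qquad q_j:=\mathbb E\,h_j(S_{2^j}),$$
so that $\sum_jq_j\le\beta$. Then $F_{2^k}(S_{2^k})=\sum_{j\le k}U_{k,j}$, where $U_{k,j}$ is the average, over all orderings of $S_{2^k}$, of $h_j$ evaluated at the first $2^j$ instances.

We bound the variance of $U_{k,j}$ with the block representation of Hoeffding (1963). The average of $h_j$ over $2^{k-j}$ disjoint blocks has variance at most $2^{j-k}q_j$, because $0\le h_j\le1$. Averaging it over all orderings gives $U_{k,j}$ and does not increase the variance.

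Let $\kappa:=(1-2^{-1/2})^{-1}$. By the inequalities of Minkowski and Cauchy–Schwarz,
$$
\operatorname{Var}F_{2^k}(S_{2^k})\le\Big(\sum_{j\le k}2^{(j-k)/2}\sqrt{q_j}\Big)^2\le\kappa\sum_{j\le k}2^{(j-k)/2}q_j .
$$
These variances therefore sum to at most $\kappa^2\beta$. Since $\mathbb EF_{2^k}(S_{2^k})\le1/4$, Chebyshev's inequality bounds the series by $16\kappa^2\beta\le187\beta$. ∎

Suppose that $\mathcal B_n$ depends neither on the seed nor on the order of $S_n$. This is the case for a PAC-Bayes bound stated through the empirical risk and holding for all posteriors. Then $F_n=1$ on $\mathcal B_n$, and so $\sum_k\mathbb P[\mathcal B_{2^k}]\le187\beta$, however the bound was proved. For order-dependent procedures we have the following.

**Corollary 3.** *Let $\theta$ map a family $\mathcal P$ of distributions into a metric space. Suppose there are confidence sets $\mathcal C_n(S_n,V)$ of diameter at most $d_n$ that, for every $P\in\mathcal P$, all contain $\theta(P)$ with probability at least $1-\beta$. Then there are confidence sets $\mathcal C'_k(S_{2^k})$ of diameter at most $d_{2^k}$ such that*
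$$\sup_{P\in\mathcal P}\sum_{k=0}^\infty\mathbb P\big[\theta(P)\notin\mathcal C'_k\big]\le187\beta .$$

**Proof.** Let $\mathcal C'_k$ consist of the points that belong to all of $\mathcal C_1,\ldots,\mathcal C_{2^k}$ with probability larger than $1/2$ over the ordering and the seed. Any two such points belong to a common realization of $\mathcal C_{2^k}$, which bounds the diameter. The rest is Theorem 2 with $\mathcal B_n=\{\theta(P)\notin\mathcal C_n\}$. ∎

Majority votes of confidence sets are studied by Gasparin and Ramdas (2024). The point here is the summability. Note that the sum over time is taken *before* the supremum over distributions, whereas the usual conversion takes them in the opposite order.

## 3. A series test for anytime-valid learning

Section 3.1 defines the terms of the series. Section 3.2 states the test and proves that it is necessary. Section 3.3 constructs a learner showing that it is sufficient.

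### 3.1 What makes a distribution hard at a given sample size?

A distribution is hard if it is close to another one that calls for a different hypothesis.

**Definition 4.** *The* separation *of $P$ and $Q$ and the* testing exponent *of $P$ are*
$$
\Delta(P,Q):=\inf_{w\in\mathcal W}\big\{\mathcal E_P(w)+\mathcal E_Q(w)\big\},\qquad I_P(\eta):=\inf\big\{\mathrm D(Q\Vert P):\Delta(P,Q)>2\eta\big\},
$$
*where $\inf\emptyset=\infty$.*

The exponent is non-decreasing in $\eta$. Since the risk is linear in the distribution,
$$
\Delta(P,Q)=2\Phi\big(\tfrac{P+Q}2\big)-\Phi(P)-\Phi(Q),\qquad \mathcal E_P(w)+\mathcal E_Q(w)=2\mathcal E_{\frac{P+Q}2}(w)+\Delta(P,Q). \tag{1}
$$
Moreover, $\mathcal E_P(w)=\sup_v\mathbb E_P[\ell(w,Z)-\ell(v,Z)]$. Together with Pinsker's inequality, this gives
$$
|\mathcal E_P(w)-\mathcal E_Q(w)|\le\Vert P-Q\Vert_1\le\sqrt{2\mathrm D(Q\Vert P)},\qquad \Delta(P,Q)\le\sqrt{2\mathrm D(Q\Vert P)}. \tag{2}
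$$
The next lemma is Le Cam's two-point argument.

**Lemma 5.** *If $(\varepsilon_n)$ is attainable, then $I_P(\varepsilon_m)\ge1/(2m)$ for every $P$ and $m$.*

**Proof.** If $\Delta(P,Q)>2\varepsilon_m$, no hypothesis is $\varepsilon_m$-optimal for both distributions. The event $\{\mathcal E_P(\mathbb A_m(S_m))\le\varepsilon_m\}$ then has probability at least $3/4$ under $P$ and at most $1/4$ under $Q$. Pinsker's inequality gives $m\mathrm D(Q\Vert P)\ge1/2$. ∎

### 3.2 The test

For a sequence $\eta=(\eta_n)$, define
$$
\mathfrak S(\eta):=\sup_P\sum_{k=0}^\infty\exp\big(-20\cdot2^k\,I_P(\eta_{2^k})\big).
$$
Let $c:=48000$. For $n\ge2c$, let $m(n)$ be the largest power of two not exceeding $n/(2c)$.

**Theorem 6 (Series test).** *Consider any learning problem with a loss in $[0,1]$.*

1. *If $\eta$ is $\beta$-anytime attainable, then it is attainable and $\mathfrak S(\eta)\le\beta/4$.*
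2. *If $\varepsilon$ is attainable, there is a learner $(W_n)$ with the following property. For every $\beta$, every sequence $\eta\ge\varepsilon$ with $\mathfrak S(\eta)\le\beta/4$, and every $P$, with probability at least $1-\beta$,*
$$
\mathcal E_P(W_n)\le C\Big(\eta_{m(n)}+\frac1n\log\frac{\log n}{\beta}\Big) \tag{3}
$$
*holds simultaneously for all $n\ge2c$.*

With $\varepsilon=\eta$, the second part is a converse to the first. If $\varepsilon$ is the fixed-sample minimax rate, a single learner matches, in the sense of (3), every anytime guarantee of every other learner. Theorem 12 shows that no non-degenerate problem has an anytime rate of smaller order in $n$ than the additive term in (3).

**Proof of Theorem 6, part 1.** Attainability is immediate since $\beta\le1/4$. Fix $P$, and let $F^P_n$ be the function of Theorem 2 for the events $\{\mathcal E_P(\mathbb A_n(S_n))>\eta_n\}$. Let $n=2^k$ and let $p_k$ be the probability under $P$ that $F_n^P\ge1/2$.

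Take any $Q$ with $\Delta(P,Q)>2\eta_n$. For every ordering and seed, the output at time $n$ fails for $P$ or for $Q$. Hence $F_n^P+F_n^Q\ge1$ everywhere. Under $Q$, the mean of $F_n^Q$ is at most $1/4$, so by Markov's inequality $F_n^P\ge1/2$ with probability at least $1/2$. The data processing inequality yields
$$n\mathrm D(Q\Vert P)\ge\tfrac12\log(1/p_k)-\log2 .$$
Optimizing over $Q$ gives $p_k\ge\frac14e^{-2nI_P(\eta_n)}$.

By Lemma 5, $e^{-20nI_P(\eta_n)}\le e^{-9}e^{-2nI_P(\eta_n)}\le4e^{-9}p_k$. Theorem 2 then bounds the series by $748e^{-9}\beta\le\beta/4$. ∎

### 3.3 A learner that meets the test

We are only given algorithms that succeed with probability $3/4$, and they may fail that often even on easy distributions. We cannot replace them by empirical risk minimization, which fails on some learnable problems (Shalev-Shwartz et al., 2010). Instead, we look for a hypothesis that nearly minimizes the empirical risk *on data that it was not trained on*.

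Fix an attainable sequence $\varepsilon$ and an integer $m$, and set
$$\delta:=\varepsilon_m+1/m,\qquad N:=cm .$$
Given a data set $s$ of $2N$ instances, the *re-splitting learner* works as follows.

1. Draw $m$ indices independently and uniformly from $\{1,\ldots,2N\}$. Run $\mathbb A_m$ on the corresponding instances to obtain $W$.
2. Draw $H$ uniformly among the sets of $N$ indices that contain the drawn ones, and let $U$ be its complement. Write $P_H$ and $P_U$ for the empirical distributions of the two halves.
3. If $\mathcal E_{P_U}(W)\le600\delta$, return $W$. Otherwise, start again with the same data set.

We will see that each trial is accepted with probability at least $1/2$ for *every* data set. The reason is that the minimum empirical risk of a learnable problem is accurate, even when its minimizers are not.

**Lemma 7.** *Let $s$ be any data set of at least $N$ instances, and let $H$ be a uniformly random set of $N$ of its indices. Then*
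$$\Phi(P_s)-\mathbb E\,\Phi(P_H)\le70\delta .$$
*Moreover, $\Phi(P)-\mathbb E\,\Phi(P_{S_N})\le71\delta$ for every distribution $P$.*

The proof is in Appendix A.2.

**Lemma 8.** *Let $W^\star$ be the output of the re-splitting learner on $S_{2N}\sim P^{\otimes 2N}$. For every $x>0$, with probability at least $1-2e^{-Nx}$, there is a distribution $Q$ such that*
$$\mathrm D(Q\Vert P)\le x\qquad\text{and}\qquad\mathcal E_Q(W^\star)\le600\delta .$$

**Proof.** Fix $s$ and consider one trial. Since $P_s=(P_H+P_U)/2$, identity (1) gives
$$\mathcal E_{P_U}(W)\le2\mathcal E_{P_s}(W)+\Delta(P_H,P_U).$$
The training instances are i.i.d. from $P_s$, so $\mathcal E_{P_s}(W)\le\delta$ with probability at least $3/4$. Both $H$ and $U$ are uniformly distributed, so $\mathbb E\Delta(P_H,P_U)\le140\delta$ by (1) and Lemma 7. Markov's inequality gives $\Delta(P_H,P_U)\le560\delta$ with probability at least $3/4$. The trial is thus accepted with probability at least $1/2$.

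Now let the data be random. In a single trial, the instances indexed by $U$ are i.i.d. from $P$ and independent of $W$. Define
$$\mathcal A_w:=\{u\in\mathcal Z^N:\mathcal E_{P_u}(w)\le600\delta\},\qquad p(w):=P^{\otimes N}[\mathcal A_w].$$
Given the data, $W^\star$ has the law of $W$ conditioned on acceptance. Therefore
$$
\mathbb P\big[p(W^\star)<e^{-Nx}\big]\le2\,\mathbb P\big[p(W)<e^{-Nx}\text{ and the trial is accepted}\big]\le2e^{-Nx}.
$$

Finally, suppose that $p(w)\ge e^{-Nx}$. Following Csiszár (1984), let $Q$ be the common marginal of the exchangeable law $P^{\otimes N}[\,\cdot\mid\mathcal A_w]$. Relative entropy with respect to a product measure is superadditive, so $N\mathrm D(Q\Vert P)\le\log(1/p(w))\le Nx$. For every $v$, the difference $R_Q(w)-R_Q(v)$ is the mean of $R_{P_u}(w)-R_{P_u}(v)$ given $u\in\mathcal A_w$. This is at most $600\delta$, and hence $\mathcal E_Q(w)\le600\delta$. ∎

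A hypothesis that is good for $Q$ and bad for $P$ does not show that the two are separated, since another hypothesis may suit both. We obtain a separated pair by reflecting $P$ through $Q$.

**Lemma 9.** *If $\mathrm D(Q\Vert P)\le x$, there is a distribution $Q'$ with $\mathrm D(Q'\Vert P)\le8x$ such that, for all $w$,*
$$\mathcal E_P(w)\le2\mathcal E_Q(w)+4x+\Delta(P,Q').$$

**Proof.** Let $q:=\mathrm dQ/\mathrm dP$ and $\phi(y):=y\log y-y+1$, so that $\mathrm D(Q\Vert P)=\mathbb E_P\phi(q)$. Let $g:=(2q-1)_+$ and $r:=\mathbb E_P(1-2q)_+$. Then $\mathbb E_Pg=1+r$, and we let $Q'$ have density $g/(1+r)$.

The ratio $\phi(1+y)/y^2=\int_0^1\frac{1-t}{1+ty}\,\mathrm dt$ is decreasing in $y$. It equals $1$ at $y=-1$ and $1/2$ at $y=0$. Thus $\phi(g)\le4\phi(q)$ where $q\ge1$, and $\phi(g)\le(1-g)^2\le4(1-q)^2\le8\phi(q)$ where $q\le1$. It follows that
$$\mathrm D(Q'\Vert P)\le(1+r)\mathrm D(Q'\Vert P)+\phi(1+r)=\mathbb E_P\phi(g)\le8x .$$

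Next, $\phi(y)+y=y\log y+1\ge1/2$ implies $r\le2x$. Also,
$$\big\Vert\tfrac{P+Q'}2-Q\big\Vert_1=\tfrac12\mathbb E_P\big|\tfrac g{1+r}-(2q-1)\big|\le r .$$
The claim now follows from (1), applied to $P$ and $Q'$, and from (2). ∎

**Proof of Theorem 6, part 2.** At time $2c\,2^k$, run the re-splitting learner with $m=2^k$ on all the data seen so far, and keep its output $W^\star_k$ until the sample size doubles. Let $I_k:=I_P(\eta_{2^k})$, which is positive by Lemma 5, and set
$$
x_k:=\min\bigg\{\frac{I_k}{16},\ \frac1{c\,2^k}\log\frac{4(k+1)(k+2)}\beta\bigg\}.
$$
On the event of Lemma 8 with $x=x_k$, Lemma 9 provides $Q'$ with $\mathrm D(Q'\Vert P)<I_k$. By the definition of $I_k$, we have $\Delta(P,Q')\le2\eta_{2^k}$. Hence
$$\mathcal E_P(W_k^\star)\le1200\,(\varepsilon_{2^k}+2^{-k})+4x_k+2\eta_{2^k},$$
which implies (3) for all $n$ with $m(n)=2^k$. The probability that this fails for some $k$ is at most
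$$
2\sum_{k\ge0}e^{-3000\cdot2^kI_k}+\sum_{k\ge0}\frac{\beta}{2(k+1)(k+2)}\le2\mathfrak S(\eta)+\frac\beta2\le\beta .\qquad∎
$$

#### 3.3.1 Related work

The closest result to part 1 is that of Duchi and Haque (2024). For families of distributions indexed by an infinite binary tree, they show that a series of testing errors must converge. They deduce $\sqrt{\log\log n/n}$ lower bounds for regular parameters and match them by doubling. Theorem 6 needs no tree, and its condition is also sufficient in every bounded learning problem. The exponent $I_P$ is a local, inverted form of the two-point modulus of Donoho and Liu (1991).

Raising the confidence of a learner by validation goes back to Schapire (1990); see also Mehta (2017). That method trains on disjoint blocks, and an anytime guarantee would need a number of blocks that grows with $n$. Aden-Ali et al. (2023) and Dughmi et al. (2024) obtain fixed-sample high-probability bounds from leave-one-out guarantees that hold for every data set. The acceptance probability in Lemma 8 plays a similar role. The second claim of Lemma 7 is a form of the main converse lemma of Shalev-Shwartz et al. (2010), in which the rate of the learner is evaluated at $N^{1/4}$ instead of $N/c$.

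## 4. Learning without the iterated logarithm

Section 4.1 shows that the series test is passed automatically at slow rates. Section 4.2 treats faster rates.

### 4.1 Slow rates

**Theorem 10 (Anytime validity at slow rates).** *Let $\varepsilon$ be attainable and let $(W_n)$ be the learner of Theorem 6. For every $P$ and every $\beta$, with probability at least $1-\beta$,*
$$
\mathcal E_P(W_n)\le C\bigg(\varepsilon_{m(n)}+\sqrt{\frac{\log(1/\beta)}n}\bigg)
$$
*holds simultaneously for all $n\ge2c$.*

The second term is already needed at a single sample size to choose between two classifiers. The learner calls the original algorithm at most twice per doubling on average, and each trial needs the value of the minimum empirical risk.

The idea of the proof is the following. Each sample size at which $P$ is hard supplies a nearly optimal hypothesis, and the hypotheses from different sample sizes are far apart. Too many of them would make the minimum empirical risk inaccurate, contradicting Lemma 7. A related phenomenon for the expected risk in classification appears in the $o(1/\sqrt n)$ universal rates of Hanneke and Moran (2026).

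**Lemma 11 (Few sample sizes are hard).** *There is a universal constant $K\ge2$ with the following property. Let $\varepsilon$ be attainable, let $u\ge1$, and set $\eta_m:=K(\varepsilon_m+1/m+u/\sqrt m)$. For every $P$ and $L>0$, the set*
$$\mathcal K_L:=\{k\ge0:2^kI_P(\eta_{2^k})<L\}$$
*is empty if $L\le2K^2u^2$, and has at most $e^{L/2}$ elements otherwise.*

**Proof.** Write $m_k:=2^k$, $\bar\eta_k:=\eta_{m_k}$, and $a_k:=\bar\eta_k\sqrt{m_k}\ge Ku$. For $k\in\mathcal K_L$, choose $Q_k$ with $\mathrm D(Q_k\Vert P)<L/m_k$ and $\Delta(P,Q_k)>2\bar\eta_k$. By (2), $a_k^2<L/2$. This proves the first claim. It also lets us assume that $L$ exceeds any fixed universal constant, by taking $K$ large.

Choose $w_k$ with $\mathcal E_{Q_k}(w_k)\le\bar\eta_k/2$. The definition of $\Delta$ and (2) give
$$
\tfrac32\bar\eta_k\le\mathcal E_P(w_k)\le2\sqrt{L/m_k}. \tag{4}
$$

*Step 1: hypotheses from distant sample sizes are far apart.* Let $g:=\lceil10\log_2L\rceil$, and take $k,j\in\mathcal K_L$ with $k\ge g$ and $j\ge k+g$. By (4),
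$$
\mathcal E_P(w_j)\le\frac1{2\sqrt{m_k}}\le\frac{\bar\eta_k}2. \tag{5}
$$
The function $f:=\ell(w_k,\cdot)-\ell(w_j,\cdot)$ therefore satisfies $\mathbb E_Pf\ge\bar\eta_k$ and $\mathbb E_{Q_k}f\le\bar\eta_k/2$. For $0<\lambda\le1/2$, the Donsker–Varadhan inequality and the bound $e^y\le1+y+y^2$ for $y\le1$ give
$$
\frac{\bar\eta_k}2\le\mathbb E_Pf-\mathbb E_{Q_k}f\le\frac{L}{\lambda m_k}+\lambda\operatorname{Var}_Pf .
$$
We take $\lambda=4L/(m_k\bar\eta_k)$, which is at most $1/2$ because $m_k\ge L^{10}$. This yields
$$
\operatorname{Var}_P\big(\ell(w_k,Z)-\ell(w_j,Z)\big)\ge\frac{a_k^2}{16L}. \tag{6}
$$

*Step 2: a large separated family.* Suppose that $|\mathcal K_L|>e^{L/2}$. Discard the indices below $g$. Classify the others by their residue modulo $g$ and by $\lfloor\log_2a_k\rfloor$, which gives at most $g^2$ classes. Since $L$ is large, some class contains indices $k_0<k_1<\cdots<k_M$ with $M=\lceil e^{L/4}\rceil$.

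Put $m:=m_{k_0}$, $a:=a_{k_0}$, and $N:=cm$, and define
$$Y_i:=\sqrt N\big(R_P(w_{k_i})-R_{P_{S_N}}(w_{k_i})\big),\qquad i=1,\ldots,M.$$
By (6), the differences $Y_i-Y_{i'}$ with $i\ne i'$ have standard deviation at least $\rho:=a/(8\sqrt L)$.

Let $G$ be a centered Gaussian vector with the covariance of $Y$. Sudakov's minoration states that $M$ centered, jointly Gaussian variables whose differences have standard deviation at least $\rho$ satisfy $\mathbb E\max_iG_i\ge c_0\rho\sqrt{\log M}$, with $c_0>0$ universal (Ledoux and Talagrand, 1991, Theorem 3.18). Since $N\ge L^{10}$ and $\log M\le L$, the Gaussian approximation in Appendix B.1 gives
$$
\mathbb E\max_iY_i\ge\mathbb E\max_iG_i-2\ge\frac{c_0a}{16}-2. \tag{7}
$$

*Step 3: the contradiction.* By (5), each of $w_{k_1},\ldots,w_{k_M}$ has excess risk at most $1/(2\sqrt m)$. Hence
$$\Phi(P_{S_N})\le\Phi(P)+\frac1{2\sqrt m}-\frac{\max_iY_i}{\sqrt N}.$$
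Lemma 7 and the definition of $a$ now give
$$
\mathbb E\max_iY_i\le\sqrt c\,\Big(71\sqrt m\,\big(\varepsilon_m+\tfrac1m\big)+\tfrac12\Big)\le\frac{71\sqrt c\;a}K .
$$
Combining this with (7) and $a\ge K$ yields $c_0/16\le(71\sqrt c+2)/K$. This is false for a large universal $K$. ∎

**Proof of Theorem 10.** Apply Lemma 11 with $u^2=\log(1/\beta)$, and group the indices $k$ by the integer $L$ for which $L-1\le2^kI_P(\eta_{2^k})<L$. Then
$$
\mathfrak S(\eta)\le\sum_{L>2K^2u^2}e^{L/2}e^{1-L}\le7\beta^{K^2}\le\beta/4,
$$
so (3) holds. If $\log(1/\beta)\le n$, the last term of (3) is at most $C\sqrt{\log(1/\beta)/n}$. Otherwise the claim is trivial, since the excess risk is at most one. ∎

### 4.2 Fast rates

We say that a problem has *fixed-sample rate* $n^{-\alpha}$ if the infimum of the attainable $\varepsilon_n$ is of order $n^{-\alpha}$. It has *anytime rate* $r_n$ if some sequence that is $O(r_n)$ is $\frac14$-anytime attainable and no sequence that is $o(r_n)$ is. It is *non-degenerate* if $\Delta(P,Q)>0$ for some pair of distributions.

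**Theorem 12 (Classification of polynomial rates).** *Consider a problem with fixed-sample rate $n^{-\alpha}$.*

1. *If $0<\alpha\le1/2$, its anytime rate is $n^{-\alpha}$.*
2. *If $1/2<\alpha<1$, a sequence of order $(\log\log n/n)^\alpha$ is $\frac14$-anytime attainable. For each such $\alpha$, some problems have anytime rate $(\log\log n/n)^\alpha$ and others have anytime rate $n^{-\alpha}$.*
3. *If $\alpha=1$ and the problem is non-degenerate, its anytime rate is $\log\log n/n$.*

*Moreover, in any non-degenerate problem, no sequence that is $o(\log\log n/n)$ is $\frac14$-anytime attainable.*

The first part follows from Theorem 10. The rest is proved in Appendices B.2 and B.3.

## 5. Conclusion

With i.i.d. data, a union bound over the powers of two recovers anytime-valid guarantees up to constants, provided that the failure probabilities may depend on the distribution (Theorem 2). For learning with a bounded loss, those probabilities are two-point testing errors, which gives a necessary and sufficient series test (Theorem 6). The test shows that every learner can be made anytime valid without an iterated logarithm at the rate $1/\sqrt n$ (Theorem 10), and that no such general conversion exists at any faster polynomial rate (Theorem 12).

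The conversion has large constants and needs the minimum empirical risk, so it settles what is statistically possible and leaves efficiency open. Theorem 2 makes no assumption on the tails. The learner of Section 3, in contrast, needs a bounded loss and an algorithm that returns elements of $\mathcal W$ and works for all distributions. We do not know the corresponding test for heavy-tailed losses or for restricted families of distributions.

## Appendix A. Details of Section 3

Throughout this appendix, $\delta=\varepsilon_m+1/m$ and $N=cm$. Note that $m\delta\ge1$.

### A.1 A variance bound implied by learnability

**Lemma 13.** *For every distribution $Q$ and all $v,w\in\mathcal W$,*
$$
\mathbb E_Q\big(\ell(w,Z)-\ell(v,Z)\big)^2\le513\,m\delta\,\big(\delta+\mathcal E_Q(w)+\mathcal E_Q(v)\big).
$$

**Proof.** Let $f:=\ell(w,\cdot)-\ell(v,\cdot)$, $\sigma^2:=\operatorname{Var}_Qf$, $r:=\mathcal E_Q(w)+\mathcal E_Q(v)$, and $a:=\sigma/\sqrt{32m}$. We claim that
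$$a^2\le16\delta\max\{\delta,r\}.$$
This is clear if $a<4\delta$. Otherwise, let $h:=1/(\sigma\sqrt{32m})$ and $j:=\lfloor a/(4\delta)\rfloor\ge a/(8\delta)$. Then $h\sigma^2=a$ and $jh\le1/(128m\delta)\le1/128$.

For $|t|\le jh$, let $Q_t$ have density $1+t(f-\mathbb E_Qf)\ge1/2$ with respect to $Q$, and let $\varphi(t):=\Phi(Q_t)$. Bounding the relative entropy by the $\chi^2$ divergence gives, for $|i|<j$,
$$\mathrm D(Q_{(i+1)h}\Vert Q_{(i-1)h})\le8h^2\sigma^2=\frac1{4m}.$$
By Lemma 5 and (1), it follows that $2\varphi(ih)-\varphi((i+1)h)-\varphi((i-1)h)\le2\delta$. Summing these inequalities with weights $j-|i|$ yields
$$2\varphi(0)-\varphi(jh)-\varphi(-jh)\le2\delta j^2\le ja/2 .$$
On the other hand,
$$\varphi(jh)+\varphi(-jh)\le R_{Q_{jh}}(v)+R_{Q_{-jh}}(w)=2\varphi(0)+r-ja .$$
Hence $r\ge ja/2\ge a^2/(16\delta)$, which proves the claim.

The claim gives $\sigma^2\le512m\delta(\delta+r)$. Finally, $(\mathbb E_Qf)^2\le|\mathbb E_Qf|\le r\le m\delta r$. ∎

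### A.2 Proof of Lemma 7

We put random weights on the data, in a sparse version of the Bayesian bootstrap (Rubin, 1981). The algorithm must do well on the weighted data, although its sample reveals little about the weights.

Let $s=(z_1,\ldots,z_{N'})$ and $\ell_w:=(\ell(w,z_i))_{i\le N'}$. Let $\ell_\star$ minimize the sum of the coordinates over the closure of $\{\ell_w:w\in\mathcal W\}$. Define
$$\gamma_w:=\ell_\star-\ell_w,\qquad\Psi(y):=\sup_w\langle y,\gamma_w\rangle .$$
The function $\Psi$ is non-negative, convex, Lipschitz, and positively homogeneous, and $\Psi(\mathbf 1)=0$. For non-negative weights $y$ with total $|y|>0$, let $P_y$ be the distribution that draws $z_i$ with probability $y_i/|y|$. Then
$$
|y|\,\mathcal E_{P_y}(w)=\Psi(y)-\langle y,\gamma_w\rangle,\qquad\mathbb E\Psi(\mathbf 1_H)=N\big(\Phi(P_s)-\mathbb E\Phi(P_H)\big). \tag{8}
$$

*Step 1: the experiment.* Let $p:=N/N'$ and $\lambda:=1/3000$. Let $\xi_1,\ldots,\xi_{N'}$ be independent, each standard exponential with probability $p$ and zero otherwise. Given $\xi$, draw independent counts $T_i\sim\mathrm{Poisson}(\lambda\xi_i)$, and list $T_i$ copies of each $z_i$ in a uniformly random order. If the list has at least $m$ entries, let $W$ be the output of $\mathbb A_m$ on the first $m$. Otherwise, let $W$ be a fixed hypothesis. Given $\xi$ and the length of the list, its entries are i.i.d. from $P_\xi$.

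If $|\xi|\ge N/2$, the length is Poisson with mean at least $8m$. By Chebyshev's inequality, it is at least $m$ with probability at least $5/6$. So, given such a $\xi$, with probability at least $\frac56\cdot\frac34=\frac58$,
$$\langle\xi,\gamma_W\rangle\ge\Psi(\xi)-\delta|\xi| .$$
The total $|\xi|$ has mean $N$ and variance at most $2N$. Hence the event $|\xi|<N/2$ has probability at most $8/N$, and $\Psi(\xi)\le N/2$ on it. Altogether,
$$
\mathbb E\Psi(\xi)\le\delta N+4+\tfrac85\,\mathbb E\langle\xi,\gamma_W\rangle_+ . \tag{9}
$$

*Step 2: the posterior mean is less spread than the weights.* Let $y_i:=\mathbb E[\xi_i\mid T_i]$. Given $T_i=j\ge1$, the weight $\xi_i$ has a gamma law with shape $j+1$ and rate $1+\lambda$, so $y_i=(j+1)/(1+\lambda)$. Given $T_i=0$, it is exponential with rate $1+\lambda$ with probability $p/(1+\lambda-\lambda p)$ and zero otherwise, so $y_i$ equals a number $y_\circ\in(3p/4,p]$. In both cases $\operatorname{Var}(\xi_i\mid T_i)\le2y_i$.

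Let $\zeta_i:=\frac34p+\frac14\xi_i$, which has mean $p$, as does $y_i$. For $t\ge y_\circ$, let $j\ge1$ be the smallest integer with $(j+1)/(1+\lambda)>t$. Since $\lambda\le e^{-8}$ and $t<j+1\le2j$,
$$
\mathbb P[y_i>t]=p\Big(\frac\lambda{1+\lambda}\Big)^j\le pe^{-8j}\le pe^{-4t}\le\mathbb P[\zeta_i>t].
$$
Integrating gives $\mathbb E(y_i-t)_+\le\mathbb E(\zeta_i-t)_+$ for $t\ge y_\circ$. For $t<y_\circ$ the left side equals $p-t$, and the same inequality follows from Jensen's inequality. Thus $y_i$ is below $\zeta_i$ in the convex order. Replacing the independent coordinates one at a time,
$$
\mathbb E\Psi(y)\le\mathbb E\Psi(\zeta)\le\tfrac34p\,\Psi(\mathbf 1)+\tfrac14\mathbb E\Psi(\xi)=\tfrac14\mathbb E\Psi(\xi). \tag{10}
$$

*Step 3: the remaining noise.* Condition on the counts and on $W$. The weights are then independent with the laws described in Step 2. Let
$$X:=\langle\xi-y,\gamma_W\rangle,\qquad b:=\delta|y|+2\Psi(y)-\langle y,\gamma_W\rangle>0 .$$
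Apply Lemma 13 with $Q=P_y$, $w=W$, and $\ell_v\to\ell_\star$. By (8), it gives $\sum_iy_i\gamma_{W,i}^2\le513m\delta b$. The conditional mean of $X^2$ is therefore at most $1026m\delta b$.

We have $\langle\xi,\gamma_W\rangle=\delta|y|+2\Psi(y)+(X-b)$ and $(X-b)_+\le X^2/(4b)$. Taking expectations,
$$
\mathbb E\langle\xi,\gamma_W\rangle_+\le\delta N+2\,\mathbb E\Psi(y)+257m\delta . \tag{11}
$$
Inequalities (9), (10), and (11) give $\frac15\mathbb E\Psi(\xi)\le2.6\,\delta N+416\,m\delta$. Hence $\mathbb E\Psi(\xi)\le14\delta N$.

*Step 4: from weights to subsets.* Let $J:=\{i:\xi_i>0\}$. Since $\mathbb E[\xi\mid J]=\mathbf 1_J$, we have $\mathbb E\Psi(\mathbf 1_J)\le\mathbb E\Psi(\xi)$.

For $j\le N$, a uniform $j$-subset of $H$ is a uniform $j$-subset of all the indices, and its indicator has conditional mean $(j/N)\mathbf 1_H$. By Jensen's inequality,
$$\mathbb E\big[\Psi(\mathbf 1_J)\,\big|\,|J|=j\big]\ge\frac jN\,\mathbb E\Psi(\mathbf 1_H).$$
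The binomial variable $|J|$ has integer mean $N$, which is therefore a median (Kaas and Buhrman, 1980). With Chebyshev's inequality, this gives $\mathbb P[N/2\le|J|\le N]\ge\frac12-\frac4N\ge\frac25$. Hence $\mathbb E\Psi(\mathbf 1_H)\le5\,\mathbb E\Psi(\mathbf 1_J)\le70\delta N$. By (8), this is the first claim.

*Step 5: general distributions.* Apply the first claim to $S=S_{N'}\sim P^{\otimes N'}$ to get
$$\mathbb E\Phi(P_S)-\mathbb E\Phi(P_{S_N})\le70\delta .$$
Let $W$ be the output of $\mathbb A_m$ on $m$ independent draws from $P_S$, and let $B:=|R_{P_S}(W)-R_P(W)|$. The instances that were not drawn are independent of $W$, so $\mathbb EB\le m/N'+1/\sqrt{N'}$.

Given $S$, with probability at least $3/4$ we have $\Phi(P)\le R_P(W)\le\Phi(P_S)+\delta+B$. Therefore $\Phi(P)\le\Phi(P_S)+\delta+\frac43\mathbb E[B\mid S]$. Taking expectations and letting $N'\to\infty$ proves the second claim. ∎

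## Appendix B. Details of Section 4

### B.1 The Gaussian approximation in (7)

We use Lindeberg's replacement method with a smoothed maximum, as in Chatterjee (2005). Let $\chi(y):=\frac1L\log\sum_{i\le M}e^{Ly_i}$. Since $\log M\le L$,
$$\max_iy_i\le\chi(y)\le\max_iy_i+1 .$$
The third derivative of $\chi$ in a direction $h$ is $L^2$ times the third central moment of the coordinates of $h$ under a probability vector. Its absolute value is thus at most $8L^2\Vert h\Vert_\infty^3$.

The vector $Y$ is $N^{-1/2}$ times a sum of $N$ centered i.i.d. vectors with coordinates in $[-1,1]$. Replace them one at a time by independent copies of $G$. The first two moments agree, and $\mathbb E\Vert G\Vert_\infty^3\le CL^{3/2}$ by a union bound on Gaussian tails. Taylor's theorem gives
$$|\mathbb E\chi(Y)-\mathbb E\chi(G)|\le CL^{7/2}/\sqrt N\le CL^{-3/2},$$
which is at most one for large $L$. Hence $\mathbb E\max_iY_i\ge\mathbb E\max_iG_i-2$.

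### B.2 The general bounds in Theorem 12

From here on, constants may depend on the problem, and $\beta=1/4$.

*Upper bound.* Let $\varepsilon_m=Km^{-\alpha}$ be attainable, with $K\ge1$. Put $L_k:=\log(4(k+2))$ and $m_k':=\lfloor2^k/L_k\rfloor$. Set $\eta_{2^k}:=\varepsilon_{m'_k}$, or $\eta_{2^k}:=K$ if $m'_k=0$, in which case the exponent is infinite. Lemma 5 gives $2^kI_P(\eta_{2^k})\ge L_k/2$, so $\mathfrak S(\eta)\le\sum_ke^{-10L_k}\le1/16$. Theorem 6 then yields the order $(\log\log n/n)^\alpha$ for every $\alpha\le1$.

*Lower bound.* Let $\Delta(P_0,P_1)>0$, and define $P_t:=(1-t)P_0+tP_1$ and $\varphi(t):=\Phi(P_t)$. The function $\varphi$ is concave, Lipschitz, and not affine. So $\nu:=-\varphi''$ is a non-zero measure on $(0,1)$, and (1) gives
$$
\Delta(P_t,P_{t+h})=\int_{(t,t+h)}\min\{x-t,\ t+h-x\}\,\nu(\mathrm dx). \tag{12}
$$
Choose $\tau\in(0,1/4)$ with $\nu_0:=\nu([2\tau,1-2\tau])>0$. For $t\in[\tau,1-\tau]$ and $h\le\tau$, data processing gives $\mathrm D(P_{t+h}\Vert P_t)\le h^2/(t(1-t))\le2h^2/\tau$.

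Suppose that $\eta_n=o(\log\log n/n)$ is anytime attainable. For large $k$, let $L_k:=(\log k)/100$ and $h_k^2:=\tau L_k/2^{k+1}$, so that $\mathrm D(P_{t+h_k}\Vert P_t)\le L_k/2^k$. Write $\Delta_k(t):=\Delta(P_t,P_{t+h_k})$. We have two bounds on this function:

- By (12), its integral over $[\tau,1-\tau]$ is at least $\nu_0h_k^2/4$.
- By Lemma 5 with $m=\lfloor2^k/(4L_k)\rfloor$, it is at most $2\eta_m=O(h_k^2\log k)$ on that interval.

The set $\mathcal T_k:=\{t\in[\tau,1-\tau]:\Delta_k(t)>\nu_0h_k^2/8\}$ therefore has Lebesgue measure $\Omega(1/\log k)$.

For large $k$ we have $\nu_0h_k^2/8>2\eta_{2^k}$. So for $t\in\mathcal T_k$, the $k$-th term of the series at $P_t$ is at least $e^{-20L_k}=k^{-1/5}$. Theorem 6 gives $\sum_kk^{-1/5}\mathbf 1\{t\in\mathcal T_k\}\le1/16$ for every $t$, where the sum runs over large $k$. Integrating over $t$ shows that $\sum_kk^{-1/5}/\log k$ converges, a contradiction. ∎

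### B.3 Example: Both behaviors occur for $1/2<\alpha<1$

Let $\gamma:=2\alpha-1\in(0,1)$. Take a measure $\nu$ on $[0,1]$ with $\nu(J)\le C|J|^\gamma$ for all intervals $J$, and a concave function $\varphi$ with $-\varphi''=\nu$. Let $\mathcal Z=\{0,1\}$, $\mathcal W=[0,1]$, and
$$\ell(w,z):=\varphi(w)+\varphi'(w)(z-w).$$
An affine rescaling, which only changes constants, brings this loss into $[0,1]$.

For $P_t=\mathrm{Ber}(t)$ we have $\Phi(P_t)=\varphi(t)$, so (12) applies. We also have $\mathcal E_{P_t}(w)\le C|w-t|^{2\alpha}$. The sample mean therefore attains the order $n^{-\alpha}$.

*The iterated logarithm is needed.* Let $\nu(\mathrm dx)=|x-\frac12|^{\gamma-1}\mathrm dx$. By (12), $\Delta(P_{1/2},P_{1/2+h})$ is a constant multiple of $h^{2\alpha}$, while $\mathrm D(P_{1/2+h}\Vert P_{1/2})\le4h^2$. Thus $I_{P_{1/2}}(\eta)=O(\eta^{1/\alpha})$ as $\eta\to0$, and Lemma 5 shows that the fixed-sample rate is $n^{-\alpha}$. If $\eta_n=o((\log\log n/n)^\alpha)$, then $2^kI_{P_{1/2}}(\eta_{2^k})=o(\log k)$ and the series diverges.

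*The iterated logarithm is not needed.* Let $\nu=\sum_{j\ge4}\nu_j$, where $\nu_j$ spreads the mass $2^{-j\gamma}$ uniformly over
$$J_j:=\big[\tfrac12+\tfrac1j,\ \tfrac12+\tfrac1j+2^{-j}\big].$$
For every interval $J$,
$$
\nu_j(J)\le\min\big\{2^{-j\gamma},\ |J|\,2^{j(1-\gamma)}\big\}, \tag{13}
$$
and summing over $j$ gives $\nu(J)\le C|J|^\gamma$. The endpoints of $J_j$ have separation at least $2^{-2\alpha j}/4$ and relative entropy $O(4^{-j})$. By Lemma 5, the fixed-sample rate is again $n^{-\alpha}$.

Let $\eta_n=Kn^{-\alpha}$ with $K\ge1$. Fix $t$ and an integer $L\ge2$, and suppose that $2^kI_{P_t}(\eta_{2^k})<L$. Put $h:=2^{-k/2}$. By Pinsker's inequality and (12), some interval $J$ with endpoint $t$ satisfies
$$|J|\le\sqrt L\,h\qquad\text{and}\qquad\nu(J)>Kh^\gamma/\sqrt L .$$
In particular, $K\le CL^\alpha$.

By (13), for a large enough constant $C_1$, the indices with $|j-k/2|>C_1\log L$ contribute at most $h^\gamma/\sqrt L$ to $\nu(J)$. So $J$ meets some $J_j$ with $|j-k/2|\le C_1\log L$. For a constant $C_2$, this index satisfies
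$$\big|t-\tfrac12-\tfrac1j\big|\le L^{C_2}2^{-j}.$$
If two indices $j<j'$ satisfy this inequality, then $1/(j(j+1))\le2L^{C_2}2^{-j}$, which forces $j=O(\log L)$. There are thus $O(\log L)$ such indices $j$, and $O(\log^2L)$ possible values of $k$. Therefore
$$\mathfrak S(\eta)\le\sum_{L\ge(K/C)^{1/\alpha}}O(\log^2L)\,e^{1-L}\le\frac1{16}$$
for large $K$. Theorem 6 gives the anytime rate $n^{-\alpha}$. ∎
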